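# A Pairwise Hellinger Inequality for Gaussian Liability Models and the Power of Similarity U Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-based tests of genetic association use the data only through pairs of observations. We ask how much power this gives up in the Gaussian liability model, with binary and continuous phenotypes whose marginal distributions are known. For two thresholded Gaussian vectors with the same marginals, we prove that the squared Hellinger distance is at most $C\kappa^{-2}$ times the sum of the squared Hellinger distances between their pairs. Here $\kappa$ is the smallest eigenvalue of one of the two correlation matrices, and $C$ depends on neither the dimension nor the thresholds. An analogous bound allows continuous phenotypes when both matrices have eigenvalues at least $\kappa$. When both spectra lie in $[\kappa,1/\kappa]$, a truncated sum over pairs determines the Hellinger distance up to factors depending only on $\kappa$, and a similarity U statistic attains it. For unrelated subjects with nondegenerate environmental variance and bounded genetic variance on the log-risk scale, we find a necessary and sufficient condition for consistent testing, valid for every genetic similarity matrix. Finally, we apply the results to rare diseases, to pairwise likelihood and to Gaussian exceedances.

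## 1. Introduction

Sequencing studies usually test a set of single nucleotide variants (SNVs) jointly. Many joint tests ask whether subjects with similar genotypes have similar phenotypes. Examples are similarity regression (Tzeng et al., 2009), SKAT (Wu et al., 2011) and the generalized similarity U test (GSU) of Wei and Lu (2015, 2018). GSU accommodates several phenotypes of different types, and comes with a power and sample size calculation. The same pairwise principle underlies heritability estimation for diseases (Golan, Lander and Rosset, 2014).

A sample size calculation for one test does not tell us whether another test could succeed with far fewer subjects. The usual justification for pairwise statistics is that they arise as variance component scores (Lin, 1997). That argument concerns an infinitesimal effect in a fixed sample. In a large study of a rare disease, triples and larger groups of cases might carry most of the evidence. Direct comparison with the likelihood ratio test is difficult, because the likelihood of the liability threshold model (Dempster and Lerner, 1950) is an integral whose dimension is the sample size.

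Two kinds of general bounds are available. Normal comparison inequalities and the related Poisson approximations (Berman, 1964; Holst and Janson, 1990; Piterbarg, 1996; Li and Shao, 2002) account for the thresholds. However, they add absolute values over pairs, and so overstate the effect of many weak correlations. Bounds for fully observed Gaussian vectors (Devroye, Mehrabian and Reddad, 2018) add squares, but ignore the information lost by thresholding. The squared Hellinger distance is subadditive over the neighborhoods of a Bayesian network (Daskalakis and Pan, 2017), but a thresholded Gaussian vector generally has no small neighborhoods.

In this paper, we prove a comparison inequality that both adds squares and accounts for the thresholds. To our knowledge it is the first to do so. It has three features: 1) its constant does not depend on the number of subjects, the number of phenotypes or the prevalences; 2) the null hypothesis may include correlated phenotypes and related subjects; 3) it needs only a lower bound on the eigenvalues of the liability correlation matrices. We then show that similarity U tests attain the information limit, up to constants, in two settings: well-conditioned correlation matrices, and SNV-sets of bounded effect in unrelated subjects.

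## 2. Pairwise Information and Similarity U

### 2.1 Weighted U Statistic

Suppose that $L$ phenotypes are measured on each of $n$ subjects, and index the $N=nL$ measurements by $i$. We condition on genotypes and covariates. The liabilities satisfy $Z\sim N(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. This covers Gaussian random SNV effects, a polygenic background and correlated environmental errors. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

A binary measurement is $Y_i=1\{Z_i>t_i\}$. After changing the sign of $Z_i$ if necessary, we take $t_i\ge0$ and write
$$q_i=1-\Phi(t_i)\le 1/2,\qquad \tau_i=1+t_i .$$
A continuous measurement is a strictly increasing function of $Z_i$, and may, for example, be Cauchy distributed. We replace it by its normal quantile $Y_i=Z_i$ and set $q_i=\tau_i=1$.

We test $\Sigma=\Sigma_0$ against $\Sigma=\Sigma_1$, with the same known marginals under both hypotheses. The two laws of $Y$ are $P_0$ and $P_1$, with densities $p_0$ and $p_1$. Their squared Hellinger distance is
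$$H^2(P_0,P_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2 .$$
The power of any test exceeds its level by at most $H(P_0,P_1)$.

We consider weighted U statistics with a cross-product phenotype similarity,
$$U=\sum_{i<j}a_{ij}(Y_i-m_{ji})(Y_j-m_{ij}),\tag{1}$$
where $a_{ij}=a_{ji}$ are weights and $m_{ij}$ are centering constants. Throughout, $0<\kappa\le1$. The positive constants $c$ and $C$ are absolute unless stated otherwise, and may change from line to line.

### 2.2 Information Measurement

For $i\ne j$, let $\delta_{ij}=E_1(Y_iY_j)-E_0(Y_iY_j)$. If both measurements are binary, define
$$v_{ij}^{ab}=(P_0+P_1)(Y_i=a,\,Y_j=b),\qquad v_{ij}=\min_{a,b}v_{ij}^{ab}.$$
Otherwise, define $v_{ij}=q_iq_j$. We measure the information in the pair by
$$d_{ij}=\delta_{ij}^2/v_{ij}.$$
For a binary pair, each of the four cell probabilities changes by $\pm\delta_{ij}$. Hence $d_{ij}/2\le H^2(P_{0,ij},P_{1,ij})\le4d_{ij}$, where $P_{0,ij}$ and $P_{1,ij}$ are the two laws of $(Y_i,Y_j)$.

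A rare binary measurement is almost always zero, so its contribution is limited however many pairs it belongs to. We therefore define the total pairwise information by
$$D=\min_{S}\Big\{\sum_{i\in S}q_i+\sum_{i<j:\ i,j\notin S}d_{ij}\Big\},\tag{2}$$
where $S$ ranges over sets of binary measurements. In particular, $D\le\sum_{i<j}d_{ij}$.

### 2.3 Hypothesis testing

Unlike in the fully observed Gaussian model, the log likelihood of $Y$ contains interactions of every order. Nevertheless, the pairs control the power of every test. Theorem 1 makes this precise, and is proved in Appendices A and B.

**Theorem 1.** *Suppose $\Sigma_0\succeq\kappa I$. If some measurement is continuous, suppose also that $\Sigma_1\succeq\kappa I$. Then*
$$H^2(P_0,P_1)\le C\kappa^{-2}D .$$
*In particular, if all measurements are binary, then for every correlation matrix $\Sigma_1$ and all thresholds,*
$$H^2(P_0,P_1)\le C\kappa^{-2}\sum_{i<j}H^2(P_{0,ij},P_{1,ij}).$$

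The order $\kappa^{-2}$ in the first bound cannot be improved. Two continuous measurements with correlation $1-\kappa$ already have Fisher information of that order.

We next construct a U statistic that attains the bound. Start with all $x_{ij}=x_{ji}=0$. Visit the pairs once, in any order, and increase each $x_{ij}$ as far as the constraints
$$x_{ij}\le d_{ij},\qquad \sum_jx_{ij}\le q_i\ \text{ for every binary } i\tag{3}$$
allow. Put $X=\sum_{i<j}x_{ij}$ and $a_{ij}=x_{ij}/\delta_{ij}$, with $a_{ij}=0$ if $\delta_{ij}=0$.

For binary $i$ and $j$, say that $j$ is *nested* in $i$ if $v_{ij}^{01}<\frac14\min(v_{ij}^{11},v_{ij}^{10})$. The centering constants are
$$m_{ij}=\begin{cases}E_0(Y_j),& i\text{ continuous},\\ 0,& j\text{ nested in } i,\\ E_0(Y_j\mid Y_i=1),&\text{otherwise.}\end{cases}\tag{4}$$
If the pair is independent under the null, it is not nested and $m_{ij}=E_0(Y_j)$. This is the centering used by Wei and Lu (2015). The following theorem is proved in Appendix C.

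**Theorem 2.** *Suppose the eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[\kappa,1/\kappa]$, and $D>0$. Define $U$ by (1), (3) and (4). Then*
$$E_1U-E_0U=X\in[D/2,D],\qquad \mathrm{Var}_0(U)+\mathrm{Var}_1(U)\le C\kappa^{-4}D .$$
*The test that rejects when $U>E_0U+X/2$ has both error probabilities at most $C/(\kappa^4D)$. Moreover,*
$$c\min(1,\kappa^4D)\le H^2(P_0,P_1)\le C\min(1,\kappa^{-2}D).$$

The largest eigenvalue is at most $(k+1)L$ if each subject is correlated with at most $k$ others. Theorem 2 therefore covers sparse sharing of rare variants in a pedigree, even when the connected components are arbitrarily large.

### 2.4 The power and sample size calculation

The quantity $D$ is additive over independent cohorts. Under the conditions of Theorem 2, consider independent copies of one cohort, tested at level 0.05 with power 0.8. Every test needs at least $c\kappa^2/D$ copies, and $\lceil C/(\kappa^4D)\rceil$ copies suffice for the similarity U test.

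An SNV-set with common variants or strong linkage disequilibrium can produce very large eigenvalues. We treat this case for unrelated subjects with one phenotype each. Let $K\succeq0$ be the covariance matrix of the genetic part of the liability, so that $\Sigma_0=I$ and $\Sigma_1=I+K-\mathrm{diag}(K)$. Define
$$B_{ij}=\sqrt{q_iq_j}\,\tau_i\tau_jK_{ij},\qquad T=\sum_{i\ne j}B_{ij}^2,\qquad W_i=\frac{Y_i-E_0Y_i}{\sqrt{q_i}}.$$
Let $u$ be a leading unit eigenvector of $B$. For $T>0$, consider
$$U_1=T^{-1/2}\sum_{i\ne j}B_{ij}W_iW_j,\qquad U_2=\sum_{i\ne j}u_iu_jW_iW_j .$$
Neither statistic depends on the scale of $K$, so the effect size need not be known. Theorem 3 is proved in Appendix D.

**Theorem 3.** *In this model, suppose $K_{ii}\le1-\kappa$ and $\tau_i^2K_{ii}\le1/\kappa$ for all $i$. With constants depending only on $\kappa$,*
$$c\min(1,T)\le H^2(P_0,P_1)\le \mathrm{KL}(P_1\|P_0)\le CT .$$
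*The test that rejects when $\max(U_1,U_2)>2/\sqrt\alpha$ has level at most $\alpha$. Along any sequence of such models with $\kappa$ and $\alpha$ fixed and $T\to\infty$, its power tends to one. Consequently, for fixed $\kappa$, tests with both error probabilities tending to zero exist if and only if $T\to\infty$.*

For a rare disease, $\tau_i^2K_{ii}$ is approximately the variance of the log relative risk due to the SNV-set. The Kullback–Leibler bound also shows that power $1/2$ at level $\alpha$ requires $CT\ge\frac12\log(1/\alpha)-\log2$.

### 2.5 Computation and implementation

The statistic in Theorem 2 requires $O(N^2)$ bivariate normal probabilities and one pass through the pairs. The same pass gives $X$, which approximates the minimum in (2) within a factor of two. The statistics in Theorem 3 require only $B$ and one eigenvector. The critical values above are conservative, and can be replaced by simulation from $P_0$.

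## 3. Applications

### 3.1 Gaussian exceedances

Take $\Sigma_0=I$ and all measurements binary, and write $c_{ij}=\mathrm{Cov}_1(Y_i,Y_j)$. Since $v_{ij}\ge\max(q_iq_j,|c_{ij}|)$, Theorem 1 gives, for every correlation matrix $\Sigma_1$,
$$d_{TV}(P_0,P_1)^2\le C\sum_{i<j}\min\Big(|c_{ij}|,\frac{c_{ij}^2}{q_iq_j}\Big).\tag{5}$$
The classical interpolation argument gives $d_{TV}\le2\sum_{i<j}|c_{ij}|$. Bound (5) tends to zero whenever the classical bound does, and also in many cases where the classical bound diverges.

For example, consider a stationary sequence whose lag-$k$ correlations satisfy $r_k\asymp k^{-\gamma}$ and $0<r_k\le r<1$, where $0<\gamma<1$. Let the common exceedance probability be $q=N^{-\beta}$, with threshold $t$. The lag-$k$ covariance of the indicators is $O(r_ke^{-t^2/(1+r_k)})$, and only $N^{o(1)}$ lags have $r_kt^2>1$. The sum in (5) is therefore at most
$$N^{o(1)}\big(N^{1-2\beta/(1+r)}+N^{2-2\gamma-2\beta}\big).$$
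The whole pattern of exceedances is thus asymptotically independent in total variation when $\beta>\max\{(1+r)/2,\,1-\gamma\}$. The classical bound diverges for all $\beta<1-\gamma/2$.

### 3.2 Rare diseases

Let $n$ subjects have common prevalence $q\le1/2$, so that $\tau^2\asymp\log(1/q)$. Let $\Sigma_0=I$ and $\Sigma_1=(1-h^2)I+h^2R$, where $R$ is a genetic correlation matrix. Put $M_e=n^2/\sum_{i\ne j}R_{ij}^2$, and suppose $h^2\tau^2|R_{ij}|\le1/2$ for $i\ne j$.

Then $|c_{ij}|\asymp q^2\tau^2h^2|R_{ij}|$. By (5), every test with level 0.05 and power 0.8 requires an expected number of cases
$$nq\ge c\,\frac{\sqrt{M_e}}{h^2\log(1/q)}.\tag{6}$$
This also applies to any case-control sample drawn from the cohort. By Theorem 3, this order is sufficient when $h^2\le1-\kappa$ and $h^2\tau^2\le1/\kappa$.

When the entries $R_{ij}$ have comparable magnitudes, the classical comparison bound gives only the square root of the right side of (6). The bound for observed liabilities falls short by a factor of order $q\log(1/q)$.

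### 3.3 Efficiency of pairwise likelihood

Pairwise likelihood is a standard way to fit multivariate probit models (Heagerty and Lele, 1998). Its efficiency has mostly been studied in particular models (Cox and Reid, 2004; Varin, Reid and Firth, 2011). Our estimates give a uniform bound, proved in Appendix E.

Let $\Sigma$ depend smoothly on a real parameter. Write $\mathcal I$ for the Fisher information of $Y$, and $s_{ij}$ and $\mathcal I_{ij}$ for the score and information of $(Y_i,Y_j)$. The Godambe information of the pairwise likelihood is
$$\mathcal G=\Big(\sum_{i<j}\mathcal I_{ij}\Big)^2\Big/\mathrm{Var}\Big(\sum_{i<j}s_{ij}\Big).$$

**Corollary 1.** *Suppose all measurements are binary, with known thresholds. If $\Sigma\succeq\kappa I$, then $\mathcal I\le128\kappa^{-1}\sum_{i<j}\mathcal I_{ij}$. If also $\Sigma\preceq\kappa^{-1}I$ and $\mathcal I>0$, then $\mathcal G\ge c\kappa^6\mathcal I$, in every dimension and for all thresholds.*

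## 4. Discussion

Under the conditions of Theorem 2 or Theorem 3, the use of higher-order patterns of disease can lower the required signal by at most a factor depending on $\kappa$. This remains true for arbitrarily rare diseases and arbitrarily large samples.

Some condition is needed for a converse to Theorem 1. Take $\Sigma_0=I$, all correlations in $\Sigma_1$ equal to $1/2$, prevalence $q\to0$ and $N=\lfloor q^{-2/5}\rfloor$. Then $d_{ij}=q^{4/3+o(1)}$, so eventually $D\ge Nq/2$. Given $Y_1=1$, the shared part of the liabilities is $t/2+O_P(1)$. Conditionally on that part, each other subject is affected with probability $q^{1/2+o(1)}=o(1/N)$. Under both hypotheses, therefore, each single-case pattern has probability $q\{1-o(1)\}$, and two or more cases occur with probability $o(Nq)$. Hence $H^2=o(D)$.

The results have several limitations. They assume Gaussian liabilities and known marginals, and they do not cover ordinal phenotypes. The test in Theorem 2 uses the specified alternative $\Sigma_1$. Optimality is proved up to constants and for cross-product similarities, and we make no claim about the exponential similarity of Wei and Lu (2015).

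## References

Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Barthe, F. and Cordero-Erausquin, D. (2013). Invariances in variance estimates. *Proceedings of the London Mathematical Society* **106**, 33–64.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics* **35**, 502–516.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis* **214**, 410–427.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika* **91**, 729–737.

Daskalakis, C. and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *Conference on Learning Theory*.

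Dempster, E. R. and Lerner, I. M. (1950). Heritability of threshold characters. *Genetics* **35**, 212–236.

Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* **21**, 364–379.

Golan, D., Lander, E. S., and Rosset, S. (2014). Measuring missing heritability: inferring the contribution of common variants. *Proceedings of the National Academy of Sciences* **111**, E5272–E5281.

Heagerty, P. J. and Lele, S. R. (1998). A composite likelihood approach to binary spatial data. *Journal of the American Statistical Association* **93**, 1099–1111.

Holst, L. and Janson, S. (1990). Poisson approximation using the Stein–Chen method and coupling: number of exceedances of Gaussian random variables. *Annals of Probability* **18**, 713–723.

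Li, W. V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. *Probability Theory and Related Fields* **122**, 494–508.

Lin, X. (1997). Variance component testing in generalised linear models with random effects. *Biometrika* **84**, 309–326.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B* **44**, 226–233.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* **1206**, 167–241.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

Tzeng, J.-Y., Zhang, D., Chang, S.-M., Thomas, D. C., and Davidian, M. (2009). Gene-trait similarity regression for multimarker-based association analysis. *Biometrics* **65**, 822–832.

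Varin, C., Reid, N., and Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica* **21**, 5–42.

Wei, C. and Lu, Q. (2015). A generalized similarity U test for multivariate analysis of sequencing data. arXiv:1505.01179.

Wei, C. and Lu, Q. (2018). Generalized similarity U: a non-parametric test of association based on similarity. arXiv:1801.01220.

Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M., and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. *American Journal of Human Genetics* **89**, 82–93.

## Appendix A: Pairwise Scores

We combine the interpolation identity behind normal comparison inequalities with the representation of a score as a conditional expectation (Louis, 1982).

Fix a correlation matrix $\Sigma\succeq\sigma^2I$, where $0<\sigma\le1$. Write $Z=G+\sigma\varepsilon$, with $G\sim N(0,\Sigma-\sigma^2I)$ independent of $\varepsilon\sim N(0,I)$. Let $f_i(y\mid g)$ be the density of $Y_i$ given $G_i=g$, with respect to counting or Lebesgue measure. The density of $Y$ is $p(y)=E\prod_if_i(y_i\mid G_i)$. Define
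$$\ell_i=\partial_g\log f_i(Y_i\mid g)\big|_{g=G_i},\qquad J_i=E(\ell_i^2\mid G).$$

The normal density satisfies $\partial\varphi_\Sigma/\partial\rho_{ij}=\partial^2\varphi_\Sigma/\partial z_i\partial z_j$ (Plackett, 1954). In the mixture representation of $\varphi_\Sigma$, the two derivatives can be moved onto $G_i$ and $G_j$. Integrating over the cell of $y$ gives
$$\frac{\partial p(y)}{\partial\rho_{ij}}=p(y)\,E(\ell_i\ell_j\mid Y=y).\tag{Ax.1}$$
Given $G$, the $\ell_i$ are independent with mean zero. The products $\ell_i\ell_j$, $i<j$, are therefore orthogonal. By Jensen's inequality, for any real coefficients $e_{ij}$,
$$\int\frac1p\Big(\sum_{i<j}e_{ij}\frac{\partial p}{\partial\rho_{ij}}\Big)^2\le\sum_{i<j}e_{ij}^2\,E(J_iJ_j).\tag{Ax.2}$$

We use the Mills ratio bounds $(1+t)/3\le\varphi(t)/\{1-\Phi(t)\}\le1+t$ for $t\ge0$. For continuous $i$, $J_i=\sigma^{-2}$. For binary $i$, with $x=(t_i-G_i)/\sigma$,
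$$J_i=\frac{\varphi(x)^2}{\sigma^2\Phi(x)\Phi(-x)}\le\frac{2(1+|x|)}{\sigma}\cdot\frac{\varphi(x)}{\sigma},\qquad E(|\ell_i|\mid G)=\frac{2\varphi(x)}\sigma.\tag{Ax.3}$$
Here $\varphi(x)/\sigma$ is the conditional density of $Z_i$ at $t_i$, and $x=\varepsilon_i$ when $Z_i=t_i$. Given $Z_i=t_i$, the variable $\varepsilon_i$ has mean $\sigma t_i$ and variance at most one. Hence
$$EJ_i\le2\sigma^{-1}\varphi(t_i)(2+t_i)\le12\sigma^{-1}\varphi(t_i)^2/q_i.\tag{Ax.4}$$

Now let $i$ and $j$ both be binary, with $2\times2$ correlation matrix $\Gamma$ and correlation $\rho$. Let $\phi_\rho$ be the density of $(Z_i,Z_j)$ at $t=(t_i,t_j)^T$. Put
$$\theta=\Gamma^{-1}t,\qquad\Theta=(1+|\theta_1|)(1+|\theta_2|).$$
Given $(Z_i,Z_j)=t$, the pair $(\varepsilon_i,\varepsilon_j)$ has mean $\sigma\theta$ and variances at most one. Equations (Ax.1) and (Ax.3) and the Cauchy–Schwarz inequality give
$$\int\Big|\frac{\partial p}{\partial\rho_{ij}}\Big|\le4\phi_\rho,\qquad E(J_iJ_j)\le16\sigma^{-2}\phi_\rho\Theta.\tag{Ax.5}$$

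Since $\Gamma^{-1}\succeq I/2$, the density of $(Z_i,Z_j)$ at $t+z$ is at most $\phi_\rho\exp(-\theta^Tz-|z|^2/4)$. We integrate this over a quadrant on which $\theta_1z_1\ge0$ and $\theta_2z_2\ge0$. For $a\ge0$,
$$\int_0^\infty e^{-az-z^2/4}dz\le\min(1/a,\sqrt\pi)\le\frac{1+\sqrt\pi}{1+a}.$$
The smallest cell probability $p_{\min}$ of the pair therefore satisfies
$$\Theta\le\frac{8\phi_\rho}{p_{\min}},\qquad\text{and so}\qquad E(J_iJ_j)\le\frac{128\,\phi_\rho^2}{\sigma^2p_{\min}}.\tag{Ax.6}$$

## Appendix B: Proof of Theorem 1

Setting the coordinates in $S$ to zero changes each law by at most $\sum_{i\in S}q_i$ in total variation, and by at most twice that amount in $H^2$. By the triangle inequality for $H$, it suffices to prove $H^2\le C\kappa^{-2}\sum_{i<j}d_{ij}$ and apply it to the remaining coordinates.

Let $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma_s=\Sigma_0+s\Delta$, and let $p_s$ be the corresponding density of $Y$. For $0\le s<1$, we apply Appendix A with $\sigma^2=(1-s)\kappa$ if all measurements are binary, and with $\sigma^2=\kappa$ otherwise.

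Call a pair *strong* if both measurements are binary and $|\delta_{ij}|>\kappa v_{ij}/64$. Call every other pair *weak*. Split the derivative accordingly,
$$\dot p_s=\sum_{i<j}\Delta_{ij}\frac{\partial p_s}{\partial\rho_{ij}}=\dot p_s^{\,\rm strong}+\dot p_s^{\,\rm weak}.$$
For a binary pair, let $\rho_s$ be its correlation under $\Sigma_s$, and put $\omega(s)=|\Delta_{ij}|\phi_{\rho_s}$. Each cell probability is monotone in $s$ with speed $\omega(s)$, so $\int_0^1\omega(s)\,ds=|\delta_{ij}|$.

*Strong pairs.* By (Ax.5),
$$\int_0^1\!\!\int|\dot p_s^{\,\rm strong}|\,ds\le4\sum_{\rm strong}|\delta_{ij}|\le\frac{256}\kappa\sum_{i<j}d_{ij}.\tag{Ax.7}$$

*Weak binary pairs.* Every cell probability stays at least $(v_{ij}-|\delta_{ij}|)/2\ge v_{ij}/4$ along the path. By (Ax.6),
$$\int_0^1|\Delta_{ij}|\,\Theta\,ds\le\frac{32|\delta_{ij}|}{v_{ij}}\le\frac\kappa2 .$$
In particular, $|\Delta_{ij}|\le\kappa/2$. Since $|\rho_0|\le1-\kappa$, it follows that $1-\rho_s^2\ge\kappa/2$. Direct differentiation gives
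$$\frac d{d\rho}\log\big(\sqrt{1-\rho^2}\,\phi_\rho\big)=\theta_1\theta_2 .$$
As $|\theta_1\theta_2|\le\Theta$, the function $\sqrt{1-\rho_s^2}\,\omega(s)$ varies by a factor of at most $e^{1/2}$. Therefore $\omega(s)^2\le2e\,\delta_{ij}^2/\kappa$ for all $s$. A second use of (Ax.6) yields
$$\Delta_{ij}^2E(J_iJ_j)\le\frac{Cd_{ij}}{\kappa\sigma^2}.$$

*Other weak pairs.* These occur only when $\sigma^2=\kappa$. For two continuous measurements, $\delta_{ij}=\Delta_{ij}$ and $J_iJ_j=\kappa^{-2}$. For binary $i$ and continuous $j$, $\delta_{ij}=\Delta_{ij}\varphi(t_i)$ and (Ax.4) applies. In both cases $\Delta_{ij}^2E(J_iJ_j)\le12\kappa^{-2}d_{ij}$.

Adding over the weak pairs with (Ax.2), we obtain
$$I(s):=\int\frac{(\dot p_s^{\,\rm weak})^2}{p_s}\le\frac{C}{\kappa^2(1-s)}\sum_{i<j}d_{ij}.\tag{Ax.8}$$

*Integration along the path.* Define
$$r_s=\frac{p_s-p_0}{p_s+p_0},\qquad Q(s)=\int r_s^2\,(p_s+p_0).$$
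Then $Q(0)=0$, $Q(s)\le2$ and $H^2(P_0,P_1)\le Q(1)$. The function $Q$ is continuous at $s=1$ even if $\Sigma_1$ is singular in the binary case, because the cell boundaries have probability zero.

For $s<1$ we have $Q'(s)=\int(2r_s-r_s^2)\,\dot p_s$, where $|2r_s-r_s^2|\le3|r_s|\le3$. Applying the Cauchy–Schwarz inequality to the weak part gives
$$Q'(s)\le3\sqrt{Q(s)I(s)}+3\int|\dot p_s^{\,\rm strong}| .$$
Let $M=\sup_sQ(s)$. Since $(1-s)^{-1/2}$ is integrable, (Ax.7) and (Ax.8) imply
$$M\le\frac C\kappa\Big(M\sum_{i<j}d_{ij}\Big)^{1/2}+\frac C\kappa\sum_{i<j}d_{ij}.$$
Thus $M\le C\kappa^{-2}\sum_{i<j}d_{ij}$, as required. The second assertion follows from $d_{ij}\le2H^2(P_{0,ij},P_{1,ij})$. ∎

## Appendix C: Proof of Theorem 2

We use two known facts. The first is the inequality of Gebelein (1941). If $(Z_1,Z_2)$ is bivariate normal with correlation $\rho$, then $\mathrm{Var}\,E\{f(Z_1)\mid Z_2\}\le\rho^2\,\mathrm{Var}f(Z_1)$. Consequently, $|\mathrm{Corr}\{f(Z_1),g(Z_2)\}|\le|\rho|$.

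The second is an Efron–Stein inequality for log-concave laws; see Barthe and Cordero-Erausquin (2013) and Ascolani, Lavenant and Zanella (2024). Suppose $\zeta$ has density $e^{-V}$, with $V$ smooth and $0\prec aI\preceq\nabla^2V\preceq bI$. Then
$$\mathrm{Var}f(\zeta)\le\frac ba\sum_iE\,\mathrm{Var}\{f(\zeta)\mid\zeta_{-i}\},\qquad \mathrm{Var}\sum_if_i(\zeta_i)\le\frac ba\sum_i\mathrm{Var}f_i(\zeta_i).\tag{Ax.9}$$

We recall the proof. For smooth, compactly supported $w$, put $g_i=\partial_{ii}w-\partial_iV\,\partial_iw$ and $g=\sum_ig_i$. Integration by parts gives $E(g_i\mid\zeta_{-i})=0$ and
$$Eg_i^2=E\{(\partial_{ii}w)^2+\partial_{ii}V(\partial_iw)^2\},\qquad Eg^2=E\{\|\nabla^2w\|_F^2+\nabla w^T\nabla^2V\,\nabla w\}.$$
Hence $\sum_iEg_i^2\le(b/a)Eg^2$. By the Cauchy–Schwarz inequality,
$$\{E(fg)\}^2\le\frac ba\,Eg^2\sum_iE\,\mathrm{Var}(f\mid\zeta_{-i}).$$
Such functions $g$ are dense among square-integrable functions with mean zero (Cordero-Erausquin, Fradelizi and Maurey, 2004). This proves the first inequality in (Ax.9), and the second is a consequence of it.

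*The mean.* The marginals agree under the two hypotheses, so $E_1U-E_0U=\sum_{i<j}a_{ij}\delta_{ij}=X$. The constraints (3) give $X\le D$. Let $S$ be the set of binary $i$ with $\sum_jx_{ij}=q_i$. Every pair outside $S$ has $x_{ij}=d_{ij}$, so $D\le2X$. Also,
$$\sum_{i<j}a_{ij}^2v_{ij}=\sum_{i<j:\,d_{ij}>0}\frac{x_{ij}^2}{d_{ij}}\le X.\tag{Ax.10}$$

*The variance.* We work under either hypothesis, with correlation matrix $\Sigma$. Put $R_i=\sum_{j\ne i}a_{ij}(Y_j-m_{ij})$ and $A_i=\sum_{j\neq i}a_{ij}^2v_{ij}$. By (Ax.9),
$$\mathrm{Var}(U)\le\kappa^{-2}\sum_iE\{\mathrm{Var}(Y_i\mid Z_{-i})R_i^2\}.\tag{Ax.11}$$
If $i$ is continuous, then $\mathrm{Var}(Y_i\mid Z_{-i})\le1$, $ER_i=0$ and $\mathrm{Var}(Y_j)\le v_{ij}$. By (Ax.9), the $i$th expectation is at most $\kappa^{-2}A_i$.

Now let $i$ be binary, and put $\Omega=\Sigma^{-1}$. Then
$$\pi_i:=P(Y_i=1\mid Z_{-i})=\Phi\big(\gamma^TZ_{-i}-t_i\sqrt{\Omega_{ii}}\big),\qquad\gamma=-\Omega_{-i,i}/\sqrt{\Omega_{ii}}.$$
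We have $\gamma\gamma^T\preceq\Omega_{-i,-i}\preceq\kappa^{-1}I$ and $0\le-(\log\Phi)''\le1$. Therefore (Ax.9) holds with $b/a=3\kappa^{-2}$ for the law of $Z_{-i}$ reweighted by $\pi_i$, and also for the law reweighted by $\pi_i(1-\pi_i)$. The first of these is the law given $Y_i=1$.

The squared multiple correlation of $Z_i$ with $Z_{-i}$ is $1-1/\Omega_{ii}\le1-\kappa$. Gebelein's inequality gives
$$E\{\pi_i(1-\pi_i)\}=\mathrm{Var}(Y_i)-\mathrm{Var}(\pi_i)\ge\kappa q_i/2.\tag{Ax.12}$$
Write $R_i=R_i'+R_i''$, where $R_i''$ contains the terms with $j$ nested in $i$. For binary pairs, note that $v_{ij}^{00}\ge v_{ij}^{11}$, because $q_i,q_j\le1/2$.

*Terms that are not nested.* For binary $j$,
$$q_i\mathrm{Var}(Y_j\mid Y_i=1)\le\min(v_{ij}^{11},v_{ij}^{10})\le4v_{ij}.$$
For continuous $j$, $q_i\mathrm{Var}(Y_j\mid Y_i=1)\le q_i=v_{ij}$.

The mean of $R_i'$ given $Y_i=1$ is zero under $P_0$. Under $P_1$, it is the sum of $x_{ij}/q_i$ over the indices in $R_i'$, which lies in $[0,1]$ by (3). Hence
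$$E\{\pi_i(1-\pi_i)R_i'^2\}\le q_iE(R_i'^2\mid Y_i=1)\le12\kappa^{-2}A_i+\sum_jx_{ij}.\tag{Ax.13}$$

*Nested terms.* Here $v_{ij}=v_{ij}^{01}<v_{ij}^{11}/4$ and $v_{ij}^{01}+v_{ij}^{11}=2q_j$. Under at least one hypothesis, therefore, $P(Y_i=Y_j=1)\ge0.8q_j$ and $\mathrm{Cov}(Y_i,Y_j)\ge0.3q_j$. Gebelein's inequality gives
$$q_j\le12\,q_i\max\{(\Sigma_0)_{ij}^2,(\Sigma_1)_{ij}^2\}.\tag{Ax.14}$$
Each row of either matrix has squared norm at most $1/\kappa$, so $\sum_{j\ \rm nested}q_j\le24q_i/\kappa$.

Let $e_j=E\{\pi_i(1-\pi_i)Y_j\}$. Then $e_j\le P(Y_i=0,Y_j=1)\le\min(v_{ij},q_j)$. We apply (Ax.9) to the law reweighted by $\pi_i(1-\pi_i)$, and then use the Cauchy–Schwarz inequality and (Ax.12). With sums over nested $j$, this gives
$$E\{\pi_i(1-\pi_i)R_i''^2\}\le3\kappa^{-2}\sum_ja_{ij}^2e_j+\frac{(\sum_ja_{ij}e_j)^2}{E\{\pi_i(1-\pi_i)\}}\le51\kappa^{-2}A_i.\tag{Ax.15}$$

Combining (Ax.10), (Ax.11), (Ax.13) and (Ax.15) yields $\mathrm{Var}(U)\le C\kappa^{-4}X$. The error bounds follow from Chebyshev's inequality.

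*The Hellinger distance.* Let $\bar U=(E_0U+E_1U)/2$, and write
$$E_1U-E_0U=\int(U-\bar U)(\sqrt{p_1}+\sqrt{p_0})(\sqrt{p_1}-\sqrt{p_0}).$$
The Cauchy–Schwarz inequality gives, for any square-integrable statistic $U$,
$$H^2(P_0,P_1)\ge\frac{(E_1U-E_0U)^2}{(E_1U-E_0U)^2+2\mathrm{Var}_0U+2\mathrm{Var}_1U}.\tag{Ax.16}$$
This proves the lower bound. The upper bound follows from Theorem 1 and $H^2\le2$. ∎

## Appendix D: Proof of Theorem 3

In this appendix, constants may depend on $\kappa$, and unmarked expectations are under the alternative. For a standard normal vector $F$, we use the Poincaré inequality, its $L^4$ form $\|f-Ef\|_4\le C\||\nabla f|\|_4$ (Pisier, 1986), and the identity
$$\mathrm{Cov}\{f(F),g(F)\}=\int_0^1E\{\nabla f(F)^T\nabla g(F_s)\}\,ds.\tag{Ax.17}$$
Here $F_s=sF+\sqrt{1-s^2}F'$, and $F'$ is an independent copy of $F$.

Write $Z_i=G_i+\sigma_i\varepsilon_i$, where $G_i=k_i^TF$, $k_i^Tk_j=K_{ij}$ and $\sigma_i^2=1-K_{ii}\ge\kappa$. Put $\mu_i=E(W_i\mid F)$ and $b_i=\sqrt{q_i}\,\tau_ik_i$. Then $B_{ij}=b_i^Tb_j$, $|b_i|^2\le q_i/\kappa$ and $\nabla\mu_i=\xi_ib_i$. Here $\xi_i=1$ for continuous $i$, and
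$$\xi_i=\frac{\varphi\{(t_i-G_i)/\sigma_i\}}{\sigma_iq_i\tau_i}$$
for binary $i$.

The normal variable $\eta_i=\tau_iG_i$ has variance at most $1/\kappa$. Expanding the square and using $q_i\tau_i\asymp\varphi(t_i)$, we find
$$-C(1+\eta_i^2)\le\log\xi_i\le C(1+|\eta_i|).\tag{Ax.18}$$
Thus every fixed moment of $\xi_i$ is bounded. Let $V_i=\mathrm{Var}(W_i\mid F)$. For binary $i$, $V_i\le1+\mu_i/\sqrt{q_i}$, and for continuous $i$, $V_i\le1$. The Poincaré inequality gives $\|V_i\|_2\le C$. Defining $J_i$ with noise level $\sigma_i$, we also obtain $\|J_i\|_2\le Cq_i\tau_i^2$ from (Ax.3).

*Moments of the statistic.* Let $A=B-\mathrm{diag}(B)$ and $U=W^TAW=\sqrt T\,U_1$. Let $\Lambda$ be the largest eigenvalue of $B$, so that $\Lambda\le C+\sqrt T$. By (Ax.17),
$$E(W_iW_j)=B_{ij}\int_0^1E\{\xi_i(F)\xi_j(F_s)\}\,ds\qquad(i\ne j).$$
The integrand is at least $c$, by (Ax.18) and Jensen's inequality. Hence $EU\ge cT$.

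For all coefficients $y_j$, we have $|\sum_jy_jb_j|^2\le\Lambda\sum_jy_j^2$. The $L^4$ Poincaré inequality therefore gives $\|(A\mu)_i\|_4^2\le C\Lambda\sum_jA_{ij}^2$. Given $F$, the $W_i$ are independent and $E(U\mid F)=\mu^TA\mu$. It follows that
$$\mathrm{Var}\,E(U\mid F)\le4\Lambda\sum_iE\{\xi_i^2(A\mu)_i^2\}\le C\Lambda^2T,$$
$$E\,\mathrm{Var}(U\mid F)=4\sum_iE\{V_i(A\mu)_i^2\}+2\sum_{i\ne j}A_{ij}^2E(V_iV_j)\le C(1+\Lambda)T.$$
Under the null, $U_1$ and $U_2$ have mean zero and variance at most 2. Chebyshev's inequality gives the stated level, and (Ax.16) gives $H^2\ge c\min(1,T)$.

*Consistency.* Let $T\to\infty$. Passing to subsequences, we may assume that $\Lambda$ is bounded or tends to infinity. In the first case, the moment bounds show that $U_1\to\infty$ in probability.

In the second case, put $e=\Lambda^{-1/2}\sum_iu_ib_i$. This is a unit vector with $b_i^Te=\sqrt\Lambda\,u_i$. Write $F=ze+F^\perp$ and $\chi=\sum_iu_i^2(\tau_ik_i^TF^\perp)^2$, so that $E\chi\le1/\kappa$. By (Ax.18) and Jensen's inequality,
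$$\partial_z(u^T\mu)=\sqrt\Lambda\sum_iu_i^2\xi_i\ge\sqrt\Lambda\,e^{-C(1+z^2+\chi)}.$$
Conditioning on $F^\perp$, we obtain, for all $M,R>0$,
$$P(|u^T\mu|\le M)\le\frac CR+\frac{2Me^{C(1+R)}}{\sqrt\Lambda}.$$
Thus $|u^T\mu|\to\infty$ in probability. Both $E\{u^T(W-\mu)\}^2$ and $E\sum_iu_i^2W_i^2$ are at most one. Therefore $U_2=(u^TW)^2-\sum_iu_i^2W_i^2\to\infty$ in probability.

*The Kullback–Leibler bound.* The inequality $H^2\le\mathrm{KL}$ is standard. By the chain rule, $\mathrm{KL}(P_1\|P_0)$ is the sum over $i$ of the mutual information $I(Y_i;Y_{<i})$. It suffices to bound each term by $C\sum_{j<i}B_{ij}^2$.

Let $i$ be continuous. The vector $(G_j-K_{ij}Y_i)_{j<i}$ is independent of $Y_i$, and revealing it can only increase the Fisher information of $Y_{<i}$ about the value of $Y_i$. The expected Fisher information is thus at most $\sum_{j<i}K_{ij}^2EJ_j$. The Gaussian logarithmic Sobolev inequality, applied to the law of $Y_i$ given $Y_{<i}$, yields
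$$I(Y_i;Y_{<i})\le\frac12\sum_{j<i}K_{ij}^2EJ_j\le C\sum_{j<i}B_{ij}^2.$$

Let $i$ be binary, with $K_{ii}>0$; otherwise the term is zero. Put $x=G_i/\sqrt{K_{ii}}$. By the same argument, the Fisher information $\mathcal F(x)$ of $Y_{<i}$ about $x$ satisfies
$$\mathcal F(x)\le K_{ii}^{-1}\sum_{j<i}K_{ij}^2E(J_j\mid x).$$
Let $h=E(W_i\mid Y_{<i})$ and $\bar h(x)=E(h\mid x)$. The Cramér–Rao inequality gives $\bar h'(x)^2\le\mathcal F(x)E(h^2\mid x)$. Since $\mu_i$ is a function of $x$, (Ax.17) and Hölder's inequality give
$$Eh^2=\mathrm{Cov}\{\mu_i,\bar h(x)\}\le|b_i|\,\|\xi_i\|_4\,\|\mathcal F\|_2^{1/2}\,\|h\|_2 .$$
Hence $Eh^2\le Cq_i\tau_i^2K_{ii}\|\mathcal F\|_2\le C\sum_{j<i}B_{ij}^2$. Bounding mutual information by the chi-square divergence gives $I(Y_i;Y_{<i})\le2Eh^2$.

Finally, any test of level $\alpha$ and power $\beta$ satisfies $\mathrm{KL}(P_1\|P_0)\ge\beta\log(1/\alpha)-\log2$. Consistency therefore requires $T\to\infty$. Conversely, if $T\to\infty$, we may let $\alpha\to0$ sufficiently slowly in the proposed test. ∎

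## Appendix E: Proof of Corollary 1

Let $\Delta$ be the derivative of $\Sigma$ with respect to the parameter. For a pair with cell probabilities $p_{ab}$, we have $\mathcal I_{ij}=\Delta_{ij}^2\phi_\rho^2\sum_{a,b}p_{ab}^{-1}$. The first assertion follows from (Ax.2) and (Ax.6).

For the second assertion, direct calculation shows that, up to an additive constant,
$$s_{ij}=a_{ij}(Y_i-m'_{ji})(Y_j-m'_{ij}),\qquad a_{ij}=\Delta_{ij}\phi_\rho\sum_{a,b}p_{ab}^{-1},\qquad m'_{ij}=\frac{h_1}{h_0+h_1},$$
where $h_b=p_{1b}\,y_b$ and $y_b=P(Y_i=0\mid Y_j=b)$.

Define $v_{ij}$ and $m_{ij}$ as in Section 2, with $P_0=P_1$. Then $v_{ij}=2p_{\min}\le q_j$ and $a_{ij}^2v_{ij}\le8\mathcal I_{ij}$. Under $P_0$, the bounds on the terms of (Ax.11) hold for arbitrary weights, without the term $\sum_jx_{ij}$. Hence the statistic (1) with these weights satisfies
$$\mathrm{Var}(U)\le C\kappa^{-4}\sum_{i<j}\mathcal I_{ij}.$$

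It remains to compare the two centerings. By (Ax.12), $h_0+h_1=E\,\mathrm{Var}(Y_i\mid Y_j)\ge\kappa q_i/2$. If $j$ is not nested in $i$, then
$$m'_{ij}-m_{ij}=\frac{p_{11}p_{10}}{q_i}\cdot\frac{y_1-y_0}{h_0+h_1}.$$
Here $p_{11}p_{10}/q_i\le2v_{ij}$, and $|y_1-y_0|\le|\rho_{ij}|\sqrt{2q_i/q_j}$ by Gebelein's inequality. If $j$ is nested in $i$, then $m_{ij}=0$ and $m'_{ij}\le v_{ij}/(\kappa q_i)$, and (Ax.14) applies. In both cases,
$$q_i(m'_{ij}-m_{ij})^2/v_{ij}\le32\kappa^{-2}\rho_{ij}^2 .$$

Up to a constant, $U-\sum_{i<j}s_{ij}=\sum_iY_i\sum_{j\ne i}a_{ij}(m'_{ij}-m_{ij})$. By (Ax.9), the Cauchy–Schwarz inequality and $\sum_j\rho_{ij}^2\le1/\kappa$, its variance is at most
$$\kappa^{-2}\sum_i\Big(\sum_{j\ne i}a_{ij}^2v_{ij}\Big)\,32\kappa^{-3}\le C\kappa^{-5}\sum_{i<j}\mathcal I_{ij}.$$
Therefore $\mathrm{Var}(\sum_{i<j}s_{ij})\le C\kappa^{-5}\sum_{i<j}\mathcal I_{ij}$, and
$$\mathcal G\ge c\kappa^5\sum_{i<j}\mathcal I_{ij}\ge c\kappa^6\mathcal I .\qquad∎$$
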